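# SAM finds the flattest minimum from far away: the exact loss–sharpness frontier of quadratic regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Most theory for sharpness-aware minimization (SAM) describes how curvature responds locally: over one step, near one minimum, or at the edge of stability. It does not say how flat a solution can be, or whether SAM gets there. We answer both questions for the overparameterized random quadratic regression model in high dimension. For every strength of the non-linearity, we compute the least loss compatible with a given mean eigenvalue of the neural tangent kernel, and hence the sharpness of the flattest global minimum. Minibatch SAM, with a radius schedule and finitely many small random kicks, stays on this optimal frontier throughout training. It reaches the flattest minimum to any fixed accuracy in a dimension-free number of epochs. We also find the exact radius beyond which batch-size-one SAM has no stable minimum. In an explicit range of parameters we determine the largest eigenvalue along the trajectory and the critical radius of full-batch SAM.

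## 1 Introduction

SAM was designed to search for flat minima (Foret et al., 2021). Agarwala and Dauphin (2023) studied it in the quadratic regression model and argued that much of its effect arises long before a minimum is reached. They computed the average effect of the first step. They also showed that, at learning rate $\eta$ and radius $\rho$, the stability threshold of a minimum is
$$\eta\lambda_{\max}(1+\rho\lambda_{\max})=2. \tag{1}$$
They left open the analysis of SAM under SGD and the design of radius schedules.

Equation 1 suggests that raising $\rho$ produces ever flatter solutions. This must stop, because at some radius no minimum is flat enough. How flat is the flattest minimum, and can SAM find it? Both questions concern a non-convex problem on a random high-dimensional variety, so local analysis cannot settle them. We solve this problem exactly and show that SAM attains the optimum.

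### 1.1 Related work

Near a minimum, SAM is known to descend a measure of sharpness (Bartlett et al., 2023; Wen et al., 2023). Stability analyses bound the sharpness it tolerates (Long and Bartlett, 2024; Deng and Pang, 2026). Andriushchenko and Flammarion (2022) found that per-example SAM shrinks the weights of diagonal networks at a rate set by the loss. We use a version of that mechanism. Gatmiry et al. (2024) proved global sharpness minimization for label-noise SGD, in a model where all stationary points of the sharpness on the zero-loss set are optimal.

The closest work concerns random polynomial equations. The curve $u_*$ below is due to Montanari and Subag (2023), as the value reached by message passing followed by the Hessian descent of Subag (2021). They proved that its first branch is globally optimal, and later that the whole curve is optimal among Lipschitz algorithms (Montanari and Subag, 2026). Urbani (2023) and Kent-Dobias (2024) give non-rigorous predictions for the true optimum in such models. We need, and prove, that for overparameterized quadratic models no point at all beats the curve.

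Our lower bound combines the interpolations of Guerra (2003) and Franz and Leone (2003) with ultrametricity (Panchenko, 2013). A related variational formula is known for linear patterns with bounded potentials (OpenAI, 2026). Our dynamical argument borrows the use of approximate critical points from Huang and Sellke (2023) and Sellke (2024), and a coupling from Jin et al. (2017).

### 1.2 Our contributions

- Scheduled minibatch SAM is globally optimal for the trade-off between loss and mean eigenvalue at every step, and ends at the flattest minimum (Theorem 2.4). Gradient flow can miss this minimum (Proposition 2.5).
- The optimal trade-off is explicit (Theorem 2.1).
- On its first branch, so is the largest eigenvalue (Theorem 2.2).
- Equation 1 has a global counterpart: a sharp threshold for the existence of any stable minimum (Theorem 2.3).

## 2 Quadratic regression model

### 2.1 Basic model

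The model (Agarwala et al., 2023) has parameters $\theta\in\mathbb R^P$ and residuals
$$z_a(\theta)=y_a+G_a\cdot\theta+\tfrac12\theta^\top Q_a\theta,\qquad a=1,\dots,D.$$
Each $Q_a$ is symmetric. The coefficients are otherwise independent centered Gaussians, with variances $b/P$ for $y_a$, $1/P$ for $G_{ai}$, and $(1+\delta_{ij})/P$ for $Q_{aij}$. Rescaling $\theta$ and $z$ reduces any three overall scales to these, so $b>0$ measures the non-linearity. We let $P\to\infty$ with $D/P\to\alpha\in(0,1)$. "Whp" means with probability tending to one.

The loss is $L=\sum_aL_a$, where $L_a=z_a^2/2$. The Jacobian $J$ has rows $J_a=G_a+Q_a\theta$. The neural tangent kernel $K=JJ^\top$ has largest eigenvalue $\lambda_{\max}$ and mean eigenvalue $\bar\lambda=\operatorname{tr}K/D$. At a zero of $L$ the Hessian is $J^\top J$, so these are the two usual measures of sharpness. Throughout,
$$u=\|z\|^2=2L,\qquad q=\|\theta\|^2,\qquad t=1+q,\qquad \xi(q)=b+q+q^2/2 .$$
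We will see that $\bar\lambda=(1+o(1))\,t$ uniformly in $\theta$.

Un-normalized SAM draws a fresh uniform set $\mathcal B$ of $B$ examples at each step. With $L_{\mathcal B}=\sum_{a\in\mathcal B}L_a$, the update is
$$\theta\leftarrow\theta-\eta\nabla L_{\mathcal B}\big(\theta+\rho\nabla L_{\mathcal B}(\theta)\big).\tag{2}$$

### 2.2 Landscape theory

#### 2.2.1 The flattest minimum

Let $q_0$ be the positive root of $qt=\alpha\xi$. Let $q_1$ be the positive root of $qt^2=\xi$, that is, of $q^3+\frac32q^2=b$, and put $t_1=1+q_1$. The *first branch* of the frontier is
$$m=\sqrt{qt/(\alpha\xi)},\qquad u_*(q)=\alpha\xi\,(1-m)^2,\qquad 0\le q\le\min(q_0,q_1).$$

**Simple regime.** If $\alpha t_1\le1$, then $q_0\le q_1$ and this branch reaches zero at $q_*=q_0$.

**Glassy regime.** If $\alpha t_1>1$, there is a *second branch*. It is parameterized by $m\in[m_1,1]$, where $m_1=(\alpha t_1)^{-1/2}$:
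$$t=t_1\exp\int_{m_1}^m\frac{2(1-\alpha x^3)\,dx}{x(2-3\alpha x^2+\alpha x^3)},\qquad u_*=\frac{t^2(1-\alpha m^2)(1-m)^2}{m^2}.\tag{3}$$
In this regime $q_*$ is the value of $q=t-1$ at $m=1$.

In both regimes we set $u_*=0$ beyond $q_*$ and define $\lambda_*=1+q_*$. The curve is exactly optimal (proof in Appendices B and E):

**Theorem 2.1.** *For every $\alpha\in(0,1)$, $b>0$ and $s>1$, in probability,*
$$\min\{2L(\theta):\bar\lambda(\theta)\le s\}\to u_*(s-1),\qquad \min\{\bar\lambda(\theta):L(\theta)=0\}\to\lambda_* .$$

For example, take $\alpha=1/2$, the ratio simulated by Agarwala and Dauphin. The simple regime is then $b\le5/2$, and there $\lambda_*=(2+\sqrt{1+6b})/3$.

#### 2.2.2 The largest eigenvalue

Let $\phi(\kappa)=(1+\kappa)(1+\alpha\kappa)/\kappa$. On the first branch, the equation
$$\phi(\kappa)=(1+q/t-\alpha m)^2+\alpha(1+\kappa)(1+q/t-\alpha m^2)\tag{4}$$
has at most one root $\kappa\in(0,\alpha^{-1/2})$, since its left side decreases and its right side increases. If there is none, set $\kappa=\alpha^{-1/2}$. Define
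$$\lambda_{\rm top}(q)=t\,\phi(\kappa),\qquad \lambda_+=(1+\sqrt\alpha)^2\lambda_* .$$
A root describes an outlier eigenvalue of the kind studied by Baik et al. (2005). We then have (proof in Appendix E):

**Theorem 2.2.** *Fix $\epsilon>0$.*

1. *Let $q'\le q_1$ and $q'<q_*$. For some $\delta>0$, whp every $\theta$ with $q\le q'$ and $u\le u_*(q)+\delta$ satisfies $|\lambda_{\max}-\lambda_{\rm top}(q)|\le\epsilon$.*
2. *Whp every zero of $L$ has $\lambda_{\max}\ge\lambda_+-\epsilon$. In the simple regime, whp some zero has $\lambda_{\max}\le\lambda_{\rm top}(q_*)+\epsilon$.*

Put $w_*=2-\alpha-1/\lambda_*$. The two bounds in part 2 agree when
$$\alpha t_1\le1\quad\text{and}\quad w_*^2+(\alpha+\sqrt\alpha)\,w_*\le(1+\sqrt\alpha)^2.\tag{5}$$
For $\alpha\ge1/2$ this is the whole simple regime, because there $0<w_*\le2-2\alpha\le1$.

#### 2.2.3 Edge of stability and the critical radius

Linearize Equation 2 at a zero of $L$, and let $x_k$ be the displacement after $k$ steps. Call the zero *stable* if $\mathbb E\|Jx_k\|^2\to0$ for every $x_0$. Call it *unstable* if $\mathbb E\|x_k\|^2$ is unbounded for some $x_0$. The following is proved in Appendix E.

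**Theorem 2.3.** *Fix $\eta>0$ and $\rho\ge0$.*

***Batch size one.*** *If $\eta\lambda_*(1+\rho\lambda_*)<2$, whp a stable zero exists. If $\eta\lambda_*(1+\rho\lambda_*)>2$, whp every zero is unstable.*

***Full batch.*** *If $\eta\lambda_+(1+\rho\lambda_+)<2$ and Equation 5 holds, whp a stable zero exists. If $\eta\lambda_+(1+\rho\lambda_+)>2$, whp every zero is unstable.*

### 2.3 SGD theory

Our schedule starts at $\theta=0$ and has $n$ stages, with constants $\mu_1>\dots>\mu_n>0$. Stage $j$ first adds a kick $\sigma\zeta_j$, where $\zeta_j$ is uniform on the unit sphere. It then takes $\lceil TD/(\eta B)\rceil$ steps of Equation 2, with constant learning rate $\eta$ and radius
$$\rho=\frac{\mu_j}{\max(2L(\theta),\,\underline u)} .$$
Our main result is that this schedule is globally optimal (proof in Appendices D and E):

**Theorem 2.4.** *For every $\alpha\in(0,1)$, $b>0$ and $\epsilon>0$ there are positive constants $n,(\mu_j),\sigma,T,\underline u,\delta$, independent of $P$, with the following property. Let $0<\eta\le\delta$ and $1\le B\le\delta D$. For large $P$, with probability at least $1-\epsilon$:*

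1. *Every iterate satisfies $q<q_*$ and $|2L-u_*(q)|\le\epsilon$.*
2. *The last iterate has $L\le\epsilon$ and $|\bar\lambda-\lambda_*|\le\epsilon$, and lies within $\epsilon$ of an exact zero of $L$.*
3. *Every iterate with $q\le q_1$ satisfies $|\lambda_{\max}-\lambda_{\rm top}(q)|\le\epsilon$.*

Thus at no time does any point of $\mathbb R^P$ have both a noticeably lower loss and a lower mean eigenvalue than the SAM iterate. Under Equation 5, the final point also minimizes $\lambda_{\max}$ over all global minima, up to a small error. Training takes about $nT/\eta$ epochs.

Unregularized training is not optimal, even close to the linear model (proof in Appendix E):

**Proposition 2.5.** *For each $\alpha$ there is $c>0$ such that, for all sufficiently small $b$, gradient flow from $0$ whp converges to a zero with $\bar\lambda\ge\lambda_*+cb^2$.*

## 3 Discussion

### 3.1 SAM as annealing

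Along the trajectory, the mean small-batch SAM direction is proportional to $\nabla L+2\rho L\theta$. The second term comes from the diagonal contribution that Agarwala and Dauphin identified at the first step. Our schedule turns it into a slowly decreasing weight decay, and the proof shows that annealed weight decay is optimal too.

The proof never shows that local minima are global. It shows that no approximate local minimum of the penalized loss is noticeably *flatter* than the global one. Lowering the penalty therefore cannot widen the gap to the optimum. The gap is small at initialization, and the schedule carries it to the end of training.

### 3.2 The role of degree two

Optimality in the glassy regime rests on the inequality $2-9\alpha m^2+8\alpha m^3-\alpha^2m^6\ge0$, which becomes an equality at $\alpha=m=1$. For some equations of high degree, solutions exist that Lipschitz algorithms cannot find (Montanari and Subag, 2023; 2026). We therefore do not expect Theorem 2.4 to hold for arbitrary polynomial models.

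## 4 Future work

We have not determined the least value of $\lambda_{\max}$ when Equation 5 fails. We also do not know whether minibatch noise can replace the kicks, or whether SAM applied only near a minimum reaches $\lambda_*$. Our labels are random, so a statement about generalization would need a teacher model.

## A Quadratic regression model

Constants $c,C>0$ never depend on $P$. We write $Q[v]=\sum_av_aQ_a$, so that $\nabla^2L=J^\top J+Q[z]$.

### A.1 Calculus of the frontier

For $u,\chi>0$ define
$$M(\chi;u,t)=\frac1\chi+u\chi-\frac{\alpha t}{1+t\chi},\qquad\text{so that}\qquad \chi^2\partial_\chi M=u\chi^2+\alpha\Big(\frac{t\chi}{1+t\chi}\Big)^2-1.\tag{6}$$
Hence $M$ decreases up to a unique minimizer $\chi_e(u,t)$. Its minimum $e(u,t)$ strictly increases in $u$ and decreases in $t$. Since $M\ge(1-\alpha)/\chi+u\chi$, we have $e\ge2\sqrt{(1-\alpha)u}$.

On the frontier put $\chi=m/(t(1-m))$, so that $t\chi/(1+t\chi)=m$.

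**Lemma A.1.** *Let $0<q<q_*$. On the first branch,*
$$q=\chi^2u_*t,\qquad \alpha\xi=u_*(1+t\chi)^2,\qquad \chi\le\chi_e(u_*,t).$$
*On the second branch, $\chi=\chi_e(u_*,t)$. On both, $\mu_*(q):=-u_*'(q)$ equals $M(\chi;u_*,t)$. It decreases continuously and strictly from $\infty$ to $0$.*

*Proof.* On the first branch the two identities follow by substitution. Also $u_*\chi^2+\alpha m^2=q/t+qt/\xi\le1$, because $qt^2\le\xi$. Thus $\chi\le\chi_e$. Moreover
$$u_*=\max_{x>0}\Big[\frac{\alpha\xi}{1+tx}-\frac qx\Big],$$
with maximizer $\chi$. Differentiating in $q$ gives $u_*'=-M$.

On the second branch, Equation 3 gives $u_*\chi^2+\alpha m^2=1$. Both $-u_*'$ and $M$ equal $t(1-m)(2-\alpha m-\alpha m^2)/m$. The values of $m$ and $u_*$ on the two branches agree at $q_1$.

Since $M>0$, the function $u_*$ decreases. Monotonicity of $\mu_*$ on the second branch follows from that of $e$. On the first branch $\chi$ increases, so for $\tilde q>q$,
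$$M(\tilde\chi;\tilde u_*,\tilde t)\le M(\chi;\tilde u_*,\tilde t)<M(\chi;u_*,t).$$
Finally, $1-\alpha\le\chi M\le2$, and $\chi$ runs from $0$ to $\infty$. ∎

For $\mu>0$ define
$$F_\mu(\theta)=\tfrac12(u+\mu q),\qquad F_*(\mu)=\tfrac12\min_{q\ge0}\big(u_*(q)+\mu q\big).$$
By the lemma, the minimizer is the unique $q_\mu\in(0,q_*)$ with $\mu_*(q_\mu)=\mu$.

### A.2 Uniform spectral estimates

Let $\nu_{u,t}$ be the law with $R$-transform $ug+\alpha t/(1-tg)$. It is the free convolution of a semicircle law and a Marchenko–Pastur law. For $u>0$ its left edge is $-e(u,t)$; see Montanari and Subag (2023). For $\mu>e$, the integral $\int(x+\mu)^{-1}d\nu_{u,t}$ is the root of $M=\mu$ in $(0,\chi_e)$. Consequently, for $\mu\ge e$,
$$\int\log(x+\mu)\,d\nu_{u,t}=\min_{0<\chi\le\chi_e}\Psi(\chi),\qquad \Psi=\mu\chi-1-\log\chi-\tfrac12u\chi^2+\alpha\log(1+t\chi).\tag{7}$$
Indeed $\Psi'=\mu-M$, so both sides have the same derivative in $\mu$, and both are $\log\mu+o(1)$ at infinity.

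**Lemma A.2.** *Fix $R,\epsilon>0$ and a bounded Lipschitz function $f$. There is an integer $k$ such that whp, for all $\|\theta\|,\|v\|\le R$:*

1. *$\|y\|,\|G\|\le C$ and $\|Q[v]\|\le C\|v\|$.*
2. *$\big|P^{-1}\operatorname{tr}f(J^\top J+Q[v])-\int f\,d\nu_{\|v\|^2,t}\big|\le\epsilon$.*
3. *For every set $A$ of $k$ rows, $\big|k^{-1}\sum_AK_{aa}-t\big|\le\epsilon$ and $\big\|k^{-1}\sum_AQ_aJ_a-\theta\big\|\le\epsilon$.*

*Proof.* Part 1 is the standard net bound. It bounds $z$, $J$ and the first three derivatives of $L$ on balls. It therefore suffices to prove the other parts on nets of size $e^{CP}$.

For part 2, fix $\theta,v$ and compress to $\theta^\perp$. This is a perturbation of rank at most two. Now $J$ has independent entries of variance $t/P$, and $Q[v]$ is an independent GOE matrix. Asymptotic freeness gives the limit.

Next replace $J$ by its Frobenius projection onto an operator-norm ball of large radius. This changes nothing on the event of part 1. By the Hoffman–Wielandt inequality, the normalized trace is then $C/P$-Lipschitz in the underlying standard Gaussians. Deviations have probability $e^{-cP^2}$, which permits the union bound.

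For part 3, the $J_a$ are independent $N(0,(tI+\theta\theta^\top)/P)$ vectors. For fixed $\theta$ and $A$, the first bound fails with probability at most $2e^{-c\epsilon^2kP}$. For large $k$ this permits a union bound over the sets $A$ and a net of the ball of radius $R+1$.

The error $p(\theta)=k^{-1}\sum_AK_{aa}-t$ is a quadratic polynomial, so $2\nabla p(\theta)\cdot x=p(\theta+x)-p(\theta-x)$. Since $\nabla K_{aa}=2Q_aJ_a$, the second bound follows. ∎

By part 3, the quadratic polynomial $\bar\lambda-t$ is uniformly $o(1)$ on the unit ball. Hence $\bar\lambda=(1+o(1))t$ on all of $\mathbb R^P$. Part 2 with $v=0$ gives
$$\lambda_{\max}\ge(1+\sqrt\alpha)^2t-o(1)\quad\text{uniformly on balls.}\tag{8}$$

**Lemma A.3.** *Fix $R$. Whp, every $\|\theta\|\le R$ with $u\le c$ lies within $Cu^{1/4}$ of a zero of $L$.*

*Proof.* Let $\|\theta\|\le R+1$, let $v$ be a unit vector, and fix a small $s>0$. By Lemma A.2, the matrix $J^\top J+sQ[v]$ has a positive fraction of its eigenvalues below $-s\sqrt{1-\alpha}$. Also $J^\top J$ has only $o(P)$ eigenvalues in $(0,(1-\sqrt\alpha)^2/2)$, because its kernel has dimension at least $P-D$.

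Choose a unit vector $x$ in the first spectral subspace and orthogonal to the second. Then $x^\top Q[v]x\le-\sqrt{1-\alpha}$ and $\|Jx\|^2\le Cs$. So $x$ is within $C\sqrt s$ of $\ker J$. For small $s$ we obtain a unit vector $x'\in\ker J$ with $x'^\top Q[v]x'\le-c$.

Taking $v=z/\|z\|$ gives
$$\|z(\theta+hx')\|^2\le\|z\|^2-ch^2\|z\|+Ch^4 .$$
Let $h^2$ be a small multiple of $\|z\|$ and iterate. The residual decreases geometrically, and the step lengths sum to at most $Cu^{1/4}\le1$. ∎

## B No point lies below the frontier

**Proposition B.1.** *For every $\epsilon>0$, whp $u(\theta)\ge u_*(\|\theta\|^2)-\epsilon$ for all $\theta$.*

It suffices to show $\liminf\mathbb E\min_{\|\theta\|^2=q}u\ge u_*(q)$ for each fixed $q\in(0,q_*)$. Indeed, $\min\|z\|$ is $\sqrt{\xi/P}$-Lipschitz in the standard Gaussians and so concentrates. A finite grid of radii and Lemma A.2(1) then give uniformity.

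### B.1 Tools

We use three standard facts from Panchenko (2013, Chapters 2–4).

**(T1)** Let $x$ be a step distribution function with largest atom $\hat q$. Its Ruelle cascade consists of random weights $w_\omega$ and overlaps $S(\omega,\omega')$. The overlap of two sampled leaves has distribution function $x$.

Let $g_\omega$ be a Gaussian field with covariance $r(S)$, where $r\ge0$ is nondecreasing. Then $\mathbb E\log\sum w_\omega e^{f(g_\omega)}=\mathbb E\,\Phi(0,N(0,r(0)))$ whenever the solution of
$$\partial_s\Phi+\tfrac12r'(\Phi''+x\Phi'^2)=0,\qquad\Phi(\hat q,\cdot)=f$$
is finite. The formula is additive over independent coordinates. Reweighting the leaves by an integrable function of such fields preserves the averaged law of $S$. Given the root variables, the logarithm of the reweighted sum has variance bounded in terms of $x$ alone.

**(T2)** Add $P^{3/8}\sum_p2^{-p}a_pg_p(\theta)$ to a random Hamiltonian on the sphere $\|\theta\|^2=q$. Here the $g_p$ are independent Gaussian fields with covariances $(\theta\cdot\theta'/q)^p$. Suppose the log partition function has variance $O(P)$, uniformly in $a_p\in[0,3]$. Then the errors in the Ghirlanda–Guerra identities tend to zero on average over independent uniform $a_p\in[1,2]$. The mean log partition function changes by $o(P)$.

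**(T3)** An overlap array satisfying these identities is nonnegative. Its off-diagonal law is determined by the law of one overlap, and depends on it continuously. When that law has finite support, the array is that of a Ruelle cascade.

### B.2 Interpolation

Let $X_a=\sqrt Pz_a$. These are independent fields with covariance $\xi(\theta\cdot\theta')$. Let
$$Z=\int e^{-\frac\beta2\sum_aX_a^2}\,d\theta,$$
where $d\theta$ is the uniform probability on the sphere. For a distribution function $x$ on $[0,q]$ define
$$\Lambda_x(s)=1+\beta\int_s^q\xi'x,\qquad \psi(x)=-\frac{\alpha\beta}2\Big[\frac b{\Lambda_x(0)}+\int_0^q\frac{\xi'}{\Lambda_x}\Big],$$
$$r(s)=\alpha\beta^2\xi'(s)\Big[\frac b{\Lambda_x(0)^2}+\int_0^s\frac{\xi'}{\Lambda_x^2}\Big].$$
The functional $\psi$ is concave, its derivative at $x$ is $r/2$, and $r$ is increasing. Suppose $S$ and $R$ have distribution functions $x$ and $\tilde x$, under any coupling. Then
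$$\psi(\tilde x)-\psi(x)\le\tfrac12\int_0^qr\,(\tilde x-x)=\tfrac12\mathbb E\int_R^Sr\le\tfrac12\mathbb E\big[r(S)(S-R)\big].\tag{9}$$

Fix a step function $x$ with largest atom $\hat q$. Let $g_\omega\in\mathbb R^P$ have independent coordinates with covariance $r(S)$. For $\tau\in[0,1]$ let $n_\tau$ be Poisson with mean $\tau\alpha P$, and set
$$\varphi(\tau)=\frac1P\mathbb E\log\sum_\omega w_\omega\int\exp\Big(-\frac\beta2\sum_{a\le n_\tau}X_a^2+\sqrt{(1-\tau)P}\,g_\omega\cdot\theta+\text{perturbation}\Big)d\theta .$$
The perturbation is that of (T2).

By Jensen's inequality, adding a row $X$ lowers the logarithm by at most $\frac\beta2\langle X^2\rangle$, where $\langle\cdot\rangle$ is the Gibbs average. This quantity is bounded in $L^2$. Hence $\varphi(1)=P^{-1}\mathbb E\log Z+o(1)$. The Poisson and Gaussian Poincaré inequalities, together with (T1), give the variance bound required by (T2).

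Write $R=\theta\cdot\theta'$ for two Gibbs samples. Differentiating the Poisson law and integrating by parts gives
$$\varphi'(\tau)=\alpha\,\mathbb E\log\langle e^{-\beta X^2/2}\rangle-\tfrac12q\,r(\hat q)+\tfrac12\mathbb E\langle r(S)R\rangle,$$
where $X$ is a fresh row. This is bounded uniformly in $P$ and $\tau$. We claim that
$$\limsup_P\varphi'(\tau)\le\psi(x)-\tfrac12q\,r(\hat q)+\tfrac12\mathbb E[S\,r(S)].\tag{10}$$

Suppose not. By boundedness and (T2), we can choose a subsequence and perturbation parameters along which the violation persists and the Ghirlanda–Guerra errors vanish. We may assume that the overlaps converge jointly in law. By (T3) the limit of $R$ has a distribution function $\tilde x$ on $[0,q]$. By (T1), $S$ has distribution function $x$.

The moments of $\langle e^{-\beta X^2/2}\rangle$ are
$$\mathbb E\big\langle\det\big(I+\beta(\xi(R_{ij}))_{i,j\le n}\big)^{-1/2}\big\rangle,\qquad R_{ii}=q .$$
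These are continuous in the law of the overlap array, and the logarithm is uniformly integrable. So the first term of $\varphi'$ is continuous in that law.

For a cascade, apply (T1) with covariance $\xi$, and with $\tilde x=1$ between the last atom and $q$. The solution is $\Phi(s,y)=-\beta y^2/(2\Lambda_{\tilde x}(s))+\text{const}(s)$, and the term equals $\psi(\tilde x)$. By (T3) this value holds for every $\tilde x$. Equation 9 now contradicts the violation, which proves Equation 10.

At $\tau=0$ use $\sqrt P g\cdot\theta\le P\bar dq/2+\|g\|^2/(2\bar d)$ for a constant $\bar d>0$. Put $d(s)=\bar d-\int_s^{\hat q}xr'$ and suppose $d(0)>0$. Then (T1) applies with $\Phi=y^2/(2d(s))+\text{const}(s)$. Integrating Equation 10 over $\tau$, we get
$$\limsup\frac2P\mathbb E\log Z\le2\psi(x)+\bar dq+\frac{r(0)}{d(0)}+\int_0^{\hat q}\frac{r'}d-(q-\hat q)r(\hat q)-\int_0^{\hat q}(sr)'x.\tag{11}$$
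By approximation, $x$ need not be a step function.

### B.3 Zero temperature

Let $c_0>0$, and let $\gamma\ge0$ be bounded and nondecreasing on $[0,q]$. Put
$$\ell(s)=c_0+\int_s^q\gamma,\qquad\Lambda(s)=1+c_0\xi'(q)+\int_s^q\xi'\gamma,$$
$$U(s)=\frac{\alpha b}{\Lambda(0)^2}+\int_0^s\frac{\alpha\xi'}{\Lambda^2},\qquad \tilde r=\xi'U.$$
Assume that
$$\tilde r'=\ell^{-2}\quad\text{wherever }\gamma>0.\tag{12}$$

In Equation 11 take $\hat q=q-c_0/\beta$, $\bar d=\beta/c_0$, and $x=\gamma/\beta$ on $[0,\hat q)$. As $\beta\to\infty$ we have $\Lambda_x\to\Lambda$, $r/\beta^2\to\tilde r$ and $r'/\beta^2\to\tilde r'$, uniformly on $[0,\hat q]$. By Equation 12, $d/\beta\to1/\ell>0$.

After division by $\beta$, the terms of Equation 11 other than $2\psi$ tend to
$$\frac q{c_0}+\tilde r(0)\ell(0)+\int_0^q\tilde r'\ell-c_0\tilde r(q)-\int_0^q(s\tilde r)'\gamma=\frac q{c_0}-\int_0^qs\,(1/\ell)'=\int_0^q\frac1\ell .$$
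On the other hand, restrict $Z$ to a cap of radius $1/\beta$ around a minimizer of $u$. The Lipschitz constant of $u$ has bounded mean, so
$$\frac2{\beta P}\mathbb E\log Z\ge-\mathbb E\min u-\frac{C\log\beta}\beta .$$
Therefore
$$\liminf\mathbb E\min u\ge W(q),\qquad W(s):=\frac{\alpha b}{\Lambda(0)}+\int_0^s\Big(\frac{\alpha\xi'}\Lambda-\frac1\ell\Big).$$

### B.4 The matching choice

If $q\le q_1$, take $\gamma=0$ and $c_0=\chi(q)$. Then $W(q)=\alpha\xi/(1+t\chi)-q/\chi=u_*(q)$.

If $q>q_1$, regard $t,m,\chi,u_*$ as functions of $s\in[q_1,q]$ and set
$$N(s)=\exp\int_s^q\chi,\qquad \ell=\chi N,\qquad\Lambda=N+t\ell .$$
Extend $\ell$ and $\Lambda$ as constants on $[0,q_1]$. Put $\gamma=-\ell'$ and $c_0=\chi(q)$. Since $N'=-\ell$, we have $\Lambda'=t\ell'$, so these functions have the form required in Section B.3.

On $(q_1,q)$, Equation 3 gives
$$\gamma=\frac{3\alpha m^2\ell}{2t(1-\alpha m^3)}>0,\qquad\frac{t\gamma'}\gamma=\frac{2-9\alpha m^2+8\alpha m^3-\alpha^2m^6}{2(1-\alpha m^3)^2}.$$
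The last numerator is concave in $\alpha$. It equals $2$ at $\alpha=0$, and at $\alpha=1$ it equals
$$(1-m)^3(2+6m+3m^2+m^3)\ge0 .$$
Hence $\gamma$ is nondecreasing.

Next, $u_*'=-M$ and $u_*\chi^2+\alpha m^2=1$ give
$$(u_*/N^2)'=\alpha t/\Lambda^2,\qquad(u_*/N)'=\alpha t/\Lambda-1/\ell .$$
By Lemma A.1, the identities $U=u_*/N^2$ and $W=u_*/N$ hold at $q_1$. They therefore hold on all of $[q_1,q]$. The first gives
$$\tilde r'=U+\alpha t^2/\Lambda^2=(u_*\chi^2+\alpha m^2)/\ell^2=\ell^{-2},$$
which is Equation 12. The second gives $W(q)=u_*(q)$. This proves Proposition B.1. ∎

## C Approximate critical points

Say that $\theta$ *$\delta$-matches* $(q,u,\mu)$ if $|q(\theta)-q|$, $|u(\theta)-u|$ and $\|\nabla F_\mu(\theta)\|$ are all at most $\delta$.

**Lemma C.1.** *Let $0<q\le q_1$, $q<q_*$, $u\ge u_*(q)$ and $\mu\ge e(u,t)$.*

1. *If $(u,\mu)\ne(u_*(q),\mu_*(q))$, then for some $\delta>0$, whp no point $\delta$-matches.*
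2. *Otherwise, for each $\epsilon>0$ there is $\delta>0$ such that whp every $\delta$-matching point has $|\lambda_{\max}-\lambda_{\rm top}(q)|\le\epsilon$.*

*Proof.* Take a small $r>0$ and $\delta=r^5$. Below, $o_r(1)$ tends to zero when $P\to\infty$ and then $r\to0$.

Suppose $\theta$ matches, and let $H=\nabla^2F_\mu(\theta)$. Consider the ellipsoid $\theta+r^4(|H|+r)^{-1}\mathbb B$, where $\mathbb B$ is the unit ball. By Taylor's theorem it lies in the set
$$\mathcal V=\{\theta':\ |q(\theta')-q|,\,|u(\theta')-u|\le Cr^3,\ \ \|\nabla F_\mu(\theta')\|\le r^4(1+2r)\}.$$
By Lemma A.2 and Equation 7, for any fixed $\chi\le\chi_e$ its volume is at least
$$\operatorname{vol}(r^4\mathbb B)\,e^{-P(\Psi(\chi)+o_r(1))}.$$

We compare this with $\mathbb E\operatorname{vol}\mathcal V$. At a fixed point with direction $\hat\theta$, Gaussian regression gives $J_a=z_at\theta/\xi+\tilde J_a$. The $\tilde J_a$ are independent of each other and of $z$, with covariance
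$$\frac tP\big(I+(w-1)\hat\theta\hat\theta^\top\big),\qquad w=1+\frac qt-\frac{qt}\xi>0.\tag{13}$$
Given $z$, the vector $J^\top z$ is thus Gaussian, with mean $ut\theta/\xi$ and $u$ times this covariance.

Multiply the volume of the shell of $\theta'$, the chi-square probability for $u$, and the density of $J^\top z$ near $-\mu\theta$. By Markov's inequality, the probability that a matching point exists and Lemma A.2 holds is at most $e^{P(\Sigma+o_r(1))}$, where
$$2\Sigma=1+\log\frac q{ut}+\alpha+\alpha\log\frac u{\alpha\xi}-\frac u\xi-\frac{q(\mu+ut/\xi)^2}{utw}+2\Psi(\chi).$$

Choose $\chi=\sqrt{q/(ut)}$. Then $u\chi^2=q/t$, and $t\chi/(1+t\chi)\le m(q)$ because $u\ge u_*$. So $\chi\le\chi_e$ by Equation 6. Put $Y=(\sqrt u+\sqrt{qt})^2/(\alpha\xi)$. Completing the square gives
$$2\Sigma=-\alpha(Y-1-\log Y)-\frac{\chi^2}w\Big(\mu+\frac{ut}\xi-\frac w\chi\Big)^2 .$$
The first term vanishes only at $u=u_*$. There $w/\chi-ut/\xi=M(\chi)=\mu_*$. This proves part 1.

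For part 2, condition on $z$ and $J^\top z=-\mu\theta$, and rotate the outputs so that $z$ lies along the first axis. The first row of $J$ is parallel to $\theta$, with squared norm $t(\mu\chi)^2=t(1+q/t-\alpha m)^2$. The other rows are independent and centered, with the covariance in Equation 13.

Let $v$ be the column of these other rows in the direction $\hat\theta$, and let $J_\perp$ be their restriction to $\theta^\perp$. Then $v$ and $J_\perp$ are independent, and $\|J_\perp\|^2\to t(1+\sqrt\alpha)^2$. By the Schur complement, $\lambda>\|J_\perp\|^2$ is an eigenvalue of $J^\top J$ exactly when
$$\lambda=t(\mu\chi)^2+\lambda\,v^\top(\lambda-J_\perp J_\perp^\top)^{-1}v .$$
At $\lambda=t\phi(\kappa)$ with $\kappa<\alpha^{-1/2}$, the Marchenko–Pastur law shows that the last term tends to $t\alpha w(1+\kappa)$. This gives Equation 4, so $\lambda_{\max}\to\lambda_{\rm top}(q)$ under the conditioning.

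By Gaussian concentration of $\|J\|$, a deviation of $\epsilon/2$ has conditional probability at most $e^{-cP}$. The constant $c$ is uniform over the conditionings that occur in $\mathcal V$, for all small $r$. If a matching point deviates by $\epsilon$, its whole ellipsoid deviates by $\epsilon/2$. Repeating the volume bound with this additional event gives the exponent $-c+o_r(1)<0$. ∎

**Lemma C.2.** *Fix $0<\mu_-<\mu_+$ and $\epsilon>0$. There is $\delta>0$ such that whp the following holds for all $\mu\in[\mu_-,\mu_+]$ and all $\theta$ with $q\le q_\mu-\epsilon$. Either $\|\nabla F_\mu\|>\delta$, or $\nabla^2F_\mu$ has at least $\delta P$ eigenvalues below $-\delta$.*

*Proof.* The relevant triples $(q,u,\mu)$ lie in a compact set. It suffices to treat a neighborhood of each triple.

- If $u<u_*(q)$, there are no such points, by Proposition B.1.
- If $q=0$, the gradient is close to $G^\top y$, whose squared norm tends to $\alpha b>0$.
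- If $u\ge u_*(q)$ and $\mu<e(u,t)$, Lemma A.2(2) provides the negative eigenvalues.
- In the remaining case, $q\ge q_1$ would give $\mu\ge e(u_*,t)=\mu_*(q)>\mu$. So $q<q_1$ and $\mu\ne\mu_*(q)$, and Lemma C.1(1) applies. ∎

## D SAM dynamics

Define the *ideal process* by keeping the kicks and replacing the SAM steps of stage $j$ with the flow
$$\dot\theta=-(1+\rho(\theta)\,t)\,\nabla F_{\mu_j}(\theta),$$
run for time $T$. This is gradient flow on $F_{\mu_j}$, run for a time at least $T$. The *gap* during stage $j$ is $F_{\mu_j}(\theta)-F_*(\mu_j)$.

### D.1 The gap stays small

**Lemma D.1.** *Given $\mu_->0$ and $\epsilon_1\in(0,1)$, there are $n,\sigma,T$ and $(\mu_j)$, with $\mu_n=\mu_-$, such that the following holds for any $\underline u>0$. For large $P$, with probability at least $1-\epsilon_1$, the gap of the ideal process never exceeds $\epsilon_1$.*

*Proof.* Let $\epsilon_2=\epsilon_1^2/12$. Choose $\mu_+>\mu_-$ with $\alpha b/2-F_*(\mu_+)<\epsilon_2$. Put
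$$\Delta=(\mu_+-\mu_-)/n,\qquad\mu_j=\mu_+-j\Delta,\qquad \epsilon'=\epsilon_2/\mu_+ .$$
Take $\delta$ from Lemma C.2 with tolerance $\epsilon'$. Fix a model on the high-probability events above. We stop the process if the gap at the end of a stage exceeds $1$. Until then it stays in a fixed ball.

*Escape.* We claim that for every $A$ there is $T$ such that the following holds for all small $\sigma$. If stage $j$ starts at a point $\theta$ with $q\le q_{\mu_j}-\epsilon'$, then with probability at least $1/3$ its flow lowers $F_{\mu_j}$ by at least $A\sigma^2$.

If the gradient at $\theta$ exceeds $\delta$, the decrease in unit time is at least $c\delta^2$, which suffices. Otherwise, let $\Pi$ project onto the eigenvalues of $H=\nabla^2F_{\mu_j}(\theta)$ below $-\delta$. Whp $\|\Pi\zeta\|\ge\sqrt\delta/2$.

Suppose the gradient flows from $\theta\pm\sigma\zeta$ both lose less than $A\sigma^2$ in time $T$. By Cauchy–Schwarz, both stay within $r=\sigma(1+\sqrt{AT})$ of $\theta$. Their difference obeys $\dot x=-Hx+O(r^2)$. Hence
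$$\tfrac d{ds}\|\Pi x\|\ge\delta\|\Pi x\|-Cr^2,\qquad\|\Pi x(0)\|\ge\sigma\sqrt\delta .$$
For small $\sigma$ this gives $\|\Pi x(T)\|\ge\sigma\sqrt\delta\,e^{\delta T/2}$. That exceeds $2r$ if $T$ was chosen large, a contradiction. The claim follows from the symmetry of $\zeta$.

*Accounting.* Let $g_j$ be the gap at the end of stage $j$. Let $g_0\le\epsilon_2$ be the gap at $\theta=0$ with weight $\mu_+$. Lowering the weight to $\mu_j$ raises the gap by at most $\frac\Delta2(q_{\mu_j}-q)$. The kick raises it by at most $C\sigma^2$ on average, and the flow does not raise it. So the conditional mean of $g_j-g_{j-1}$ is at most
$$\tfrac12\Delta\epsilon'+C\sigma^2\quad\text{if }q>q_{\mu_j}-\epsilon',\qquad\quad C\Delta+C\sigma^2-\tfrac13A\sigma^2\quad\text{otherwise.}$$
Set $\sigma^2=\Delta/\sqrt A$. Choose $A$ so large that both bounds are at most $\Delta\epsilon'$. Then choose $T$ from the claim, and finally take $n$ large.

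By Proposition B.1, $g_j\ge-\epsilon_2$. Thus the stopped sequence $g_j+\epsilon_2+(n-j)\Delta\epsilon'$ is a nonnegative supermartingale, and it starts below $3\epsilon_2$. The maximal inequality gives
$$\Pr(\max_jg_j\ge\epsilon_1/2)\le6\epsilon_2/\epsilon_1=\epsilon_1/2 .$$
Within stage $j$, the gap exceeds $g_{j-1}$ by at most $C(\Delta+\sigma)\le\epsilon_1/2$. ∎

### D.2 SAM follows the ideal process

**Lemma D.2.** *Fix the schedule and $R,\epsilon>0$. Let $\mathcal E$ be the event that the ideal process keeps $\|\theta\|\le R$ and $u\ge\underline u$. Give each SAM step the duration $h=\eta B/D$. If $\eta$ and $B/D$ are below a small constant and $P$ is large, the probability that $\mathcal E$ holds and the two processes ever differ by more than $\epsilon$ is at most $\epsilon$.*

*Proof.* The radius $\rho(\theta)$ is bounded and Lipschitz on balls. Define
$$V(\theta)=\sum_a\nabla L_a(\theta+\rho z_aJ_a).$$

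*Regularity.* For a set $A$ of rows and displacements $x_a$, we have $\sum_A\nabla L_a(\theta+x_a)=\sum_A\tilde z_a\tilde J_a$, where
$$\tilde z_a=z_a+J_a\cdot x_a+\tfrac12x_a^\top Q_ax_a,\qquad\tilde J_a=J_a+Q_ax_a .$$
Give $x$ the norm $(\sum\|x_a\|^2)^{1/2}$. On bounded sets of $(\theta,x)$, Lemma A.2(1) makes $\tilde z$ bounded and Lipschitz in Euclidean norm. It does the same for $\tilde J$ in operator norm. So these sums are Lipschitz uniformly in $A$. In particular, $V$ is Lipschitz.

*Sampling.* Write Equation 2 as $\theta\leftarrow\theta-\eta V_{\mathcal B}$. Both $\|\nabla L_{\mathcal B}\|^2$ and $\|V_{\mathcal B}\|^2$ are at most $C\sum_{\mathcal B}z_a^2$, so their means are at most $CB/D$. If $\mathcal B'$ is a uniform set of size $B-1$, then
$$\mathbb EV_{\mathcal B}=\frac B{D-B+1}\,\mathbb E\sum_{a\notin\mathcal B'}\nabla L_a\big(\theta+\rho\nabla L_{\mathcal B'}+\rho z_aJ_a\big)=\frac BD\Big(V+O\big(\sqrt{B/D}\big)\Big).$$
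The last step uses the Lipschitz bound to remove $\rho\nabla L_{\mathcal B'}$.

*Identification of $V$.* An orthogonal transformation of the outputs preserves the law of the model. It also preserves the function $L$, and hence the ideal path. So at each fixed time, the residual $z$ on that path has a rotation-invariant law. In particular $\|z\|_\infty/\|z\|\to0$ in probability.

Take $k$ from Lemma A.2(3), with tolerance $\epsilon'$. Fewer than $2k$ rows have $|K_{aa}-t|>\epsilon'$. For $x_a=\rho z_aJ_a$ we have $\tilde z_a=(1+\rho K_{aa})z_a+O(z_a^2)$, so
$$\|\tilde z-(1+\rho t)z\|\le C\epsilon'+C\sqrt k\,\|z\|_\infty .$$
Also $\tilde J^\top z=\nabla L+\rho\sum_az_a^2Q_aJ_a$. When $\|z\|_\infty^2\le u/k$, the weights $z_a^2/u$ form a convex combination of uniform distributions on $k$-element sets. The last sum is then within $\epsilon'u$ of $u\theta$.

On $\mathcal E$ we have $\rho u=\mu_j$. Since $\epsilon'$ is arbitrary,
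$$V=(1+\rho t)\nabla F_{\mu_j}+o(1)$$
in probability at each time on the ideal path. By boundedness, the time integral of the error also tends to zero.

*Comparison.* Condition on the model and the kicks, and stop SAM at distance $1$ from the ideal path. Each step equals $-h(V+O(\sqrt{B/D}))$ plus a martingale increment with second moment at most $Ch\eta$. The total duration is bounded. Doob's inequality and Grönwall's lemma bound the mean maximal deviation by $C(\sqrt\eta+\sqrt{B/D})+o(1)$. Markov's inequality finishes the proof. ∎

## E Proofs of the main results

**Proof of Theorem 2.1.** The lower bounds follow from Proposition B.1 and $\bar\lambda=(1+o(1))t$.

By that proposition and Lemma D.1, $\min F_\mu\to F_*(\mu)$ in probability for each $\mu>0$. Since $q_\mu$ is unique, a minimizer of $F_\mu$ satisfies $(q,u)\to(q_\mu,u_*(q_\mu))$. As $\mu$ varies, $q_\mu$ covers $(0,q_*)$, which proves the first limit. Letting $\mu\downarrow0$ and applying Lemma A.3 proves the second. ∎

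**Proof of Theorem 2.2.** Near $q=0$, part 1 follows from $J=G+O(\sqrt q)$ and $\lambda_{\rm top}(0)=(1+\sqrt\alpha)^2$. Elsewhere take $\mu=\mu_*(q)$. By Proposition B.1, $F_\mu(\theta)\le\min F_\mu+\delta$, so $\|\nabla F_\mu(\theta)\|\le C\sqrt\delta$. Lemma C.1(2) and compactness in $q$ give part 1.

The lower bound in part 2 follows from Theorem 2.1 and Equation 8 inside a large ball. Outside the ball it follows from $\lambda_{\max}\ge\bar\lambda$. For the upper bound, apply part 1 to a minimizer of $F_\mu$ with $\mu$ small. Then use Lemma A.3 and the continuity of $\lambda_{\rm top}$. ∎

**Proof of Theorem 2.3.** The full-batch linearization is $I-\eta J^\top J(I+\rho J^\top J)$, so that case follows from Theorem 2.2(2).

For batch size one, the linearized step is $A_a=I-\eta(1+\rho K_{aa})J_aJ_a^\top$. Put $k_a=\eta K_{aa}(1+\rho K_{aa})$.

Above the threshold, Theorem 2.1 and Jensen's inequality give $\mathbb E_ak_a>2$ at every zero. The map $\mathcal T(X)=\mathbb E_aA_aXA_a$ is self-adjoint, and
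$$\langle I,\mathcal TI\rangle=P-1+\mathbb E_a(1-k_a)^2>P .$$
Hence $\langle I,\mathcal T^{2k}I\rangle$ grows exponentially. This quantity is the sum of $\mathbb E\|x_{2k}\|^2$ over an orthonormal basis of initial displacements, so the zero is unstable.

Below the threshold, choose the lexicographically first zero of least norm. It depends only on $L$, so its kernel $K$ has an orthogonally invariant law. Whp $\|K\|\le C$, and concentration on the sphere gives $\max_a|K_{aa}-\lambda_*|\to0$. Thus every $k_a<2$, and
$$\|A_ax\|^2\le\|x\|^2-c\,(J_a\cdot x)^2 .$$
Summing over the steps gives $\sum_k\mathbb E\|Jx_k\|^2<\infty$. ∎

**Proof of Theorem 2.4.** First choose $\mu_-$ so that $q_*-q_{\mu_-}$ and $u_*(q_{\mu_-})$ are sufficiently small in terms of $\epsilon$. Put $q'=(q_{\mu_-}+q_*)/2$ and $\underline u=u_*(q')/2$. Then apply Lemma D.1 with a much smaller $\epsilon_1$.

Together with Proposition B.1, that lemma shows that during each stage $j$ the ideal process satisfies
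$$|u-u_*(q)|\le2\epsilon_1,\qquad u_*(q)+\mu_jq\le2F_*(\mu_j)+3\epsilon_1 .$$
If $q>q'$, the second inequality would give $\int_{q_{\mu_-}}^{q'}(\mu_--\mu_*)\le3\epsilon_1$. This is false for small $\epsilon_1$. So $q\le q'$ and $u\ge\underline u$ throughout. In the last stage, the same inequality forces $q$ to be close to $q_{\mu_-}$.

Lemma D.2 transfers these estimates to SAM, with an arbitrarily small additional error. This gives part 1. Lemma A.3 and $\bar\lambda=t+o(1)$ give part 2, and Theorem 2.2(1) gives part 3. ∎

**Proof of Proposition 2.5.** Here the constants do not depend on $b$. Whp $\|y\|\asymp\sqrt b$ and $\sigma_{\min}(J)\ge c$ on a fixed ball around $0$. For small $b$ the flow therefore stays within $C\sqrt b$ of $0$ and converges exponentially to a zero $\theta_\infty$.

Let $z^0(s)=e^{-sGG^\top}y$ and $G^+=G^\top(GG^\top)^{-1}$. Duhamel's formula gives
$$z=z^0+O(be^{-cs}),\qquad\theta_\infty-\theta(s)=-G^+z^0+O(be^{-cs}).$$
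Since $J$ is affine in $\theta$,
$$\theta_\infty=-J(\theta_\infty)^\top\int_0^\infty z\,ds+\int_0^\infty Q[z]\,(\theta_\infty-\theta)\,ds .$$
So the projection of $\theta_\infty$ onto $\ker J(\theta_\infty)$ is
$$p=-\Pi_{\ker G}\int_0^\infty Q[z^0]\,G^+z^0\,ds+O(b^{3/2}).$$
Given $y$ and $G$, the main term is an isotropic Gaussian vector on $\ker G$. Its coordinate variance is $P^{-1}\|G^+\int z^0z^{0\top}ds\|_F^2\asymp b^2/P$. Hence whp $\|p\|\asymp b$.

The point $\theta_\infty-p$ has residual $O(\|p\|^2)$. Since $\sigma_{\min}(J)\ge c$, it lies within $C\|p\|^2$ of a zero. That zero has squared norm at most
$$\|\theta_\infty\|^2-(1-C\sqrt b)\,\|p\|^2 .$$
By Theorem 2.1 its squared norm is also at least $q_*-o(1)$. Therefore $\bar\lambda(\theta_\infty)\ge\lambda_*+cb^2$ whp. ∎
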